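\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the Lipschitz continuity of minimizers and multipliers in semilinear elliptic control with distributed and boundary mixed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a semilinear elliptic control problem on a $C^{1,1}$ domain, with distributed and boundary controls and one mixed pointwise constraint on each. Nhu, Tuan, Giang and Huong proved that its local minimizers and their Lagrange multipliers are Lipschitz continuous, provided that the data satisfy local Lipschitz conditions, the constraints are nondegenerate in the controls, and a sign condition holds. We give a short proof of this theorem. The adjoint state is defined at the outset by a linear Robin problem with bounded data, and the optimality system follows by varying the state along straight lines. The argument needs no abstract multiplier rule, no iteration of Sobolev exponents and no calculus in fractional Sobolev spaces. It also shows that the multipliers are unique.
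\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$. Problem (P) consists in minimizing
\begin{align}
I(y,u,v)={}&\int_\Omega\Big(L(x,y)+\frac{\lambda_1}{2}|u|^2+\frac{\lambda_2}{p}|u|^p\Big)dx\notag\\
&+\int_\Gamma\Big(\ell(x,y)+\frac{\mu_1}{2}|v|^2+\frac{\mu_2}{q}|v|^q\Big)d\sigma \tag{P.1}
\end{align}
over all $y\in H^1(\Omega)\cap C(\overline\Omega)$, $u\in L^p(\Omega)$ and $v\in L^q(\Gamma)$ such that
\begin{align}
&Ay+f(x,y)=u\ \text{ in }\Omega,\qquad \partial_{\nu_A}y=v\ \text{ on }\Gamma,\tag{P.2}\label{P2}\\
&g_1(x,y)+\zeta_1(u)\le0\quad\text{a.e. in }\Omega,\tag{P.3}\label{P3}\\
&g_2(x,y)+\zeta_2(v)\le0\quad\text{a.e. on }\Gamma.\tag{P.4}\label{P4}
\end{align}
Here $A$ is a symmetric uniformly elliptic operator and $\zeta_1,\zeta_2$ are strictly monotone. The hypotheses are listed in Section~\ref{sec:ass}.

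Mixed constraints such as \eqref{P3}--\eqref{P4} are used to regularize pure state constraints, whose multipliers are in general only measures. For distributed controls, multipliers in $L^2$ were obtained by Tr\"oltzsch \cite{T05} in the linear-quadratic case. R\"osch and Tr\"oltzsch obtained bounded multipliers for semilinear equations in \cite{RT06}, and Lipschitz regularity in \cite{RT07}. With controls both in the domain and on the boundary, Giang, Tuan and Son \cite{GTS} derived Lipschitz multipliers from the hypothesis that the optimal state is Lipschitz, while Kien et al.\ \cite{K21} proved H\"older regularity for a special case of (P).

The closest work is that of Nhu, Tuan, Giang and Huong \cite{NTGH}, whose main theorem \cite[Thm.~3.1]{NTGH} gives Lipschitz continuity for (P) itself. Their proof has three stages. First, they differentiate the control-to-state map, verify Robinson's constraint qualification and apply an abstract multiplier rule. This gives an adjoint state in $W^{1,s}(\Omega)$ for a possibly small $s>1$. Second, they raise the exponent step by step until the adjoint state is bounded. Third, they prove chain and product rules in fractional Sobolev spaces on $\Gamma$ in order to apply $W^{2,r}$ theory. The route through Robinson's condition is also taken in recent parabolic work \cite{Kh26}.

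The aim of this paper is to prove the theorem of \cite{NTGH}, together with the optimality conditions on which it rests, more directly. The control is bounded wherever the constraint is within distance $1$ of being active, because there it is close to a function of the state. Elsewhere the multiplier should vanish. Eliminating the multiplier accordingly turns the adjoint equation into a linear Robin problem with bounded data and a nonnegative coefficient. We \emph{define} the adjoint state by this problem, so that it lies in every $W^{1,r}(\Omega)$ from the start. The same Robin operator produces feasible variations, and these give the optimality system. This replaces the first two stages. For the third, it suffices to extend one Lipschitz function off the boundary. The only elliptic regularity results we quote are the two linear Neumann theorems that \cite{NTGH} also uses.

Several ingredients are borrowed. Solving the constraints for the controls, the pointwise formula for the optimal control, and the final passage from $W^{1,r}$ to $W^{2,r}$ follow \cite{NTGH}; see also \cite{RT07,K21}. Our variations are an infinitesimal form of the device of Meyer and Tr\"oltzsch \cite{MT06}, who take the value of the constraint as a new control. Almost active sets are a standard tool for mixed constraints (see \cite{RT07}), and eliminating the multiplier from the adjoint equation is familiar from the control of ordinary differential equations. The contribution here is to combine these ideas so that no irregular multiplier has to be constructed.

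Section~\ref{sec:OC} contains the assumptions, a lemma on linear equations and the optimality conditions. Section~\ref{sec:Lip} proves the Lipschitz continuity.

\paragraph*{Notation.}
The conjugate exponent of $r$ is $r'$, and $\gamma$ is the trace operator. Let $m$ be the measure on $\overline\Omega$ given by
\[
\int h\,dm=\int_\Omega h\,dx+\int_\Gamma h\,d\sigma .
\]
A pair consisting of a function on $\Omega$ and a function on $\Gamma$ is treated as one function on $\overline\Omega$, and a Sobolev function $w$ is identified with $(w,\gamma w)$. Thus we write $z=(u,v)$, $g=(g_1,g_2)$, $\zeta=(\zeta_1,\zeta_2)$, $\psi=(\psi_1,\psi_2)$ and $\Delta=(\Delta_1,\Delta_2)$, where
\[
\Delta_1(t)=\lambda_1t+\lambda_2|t|^{p-2}t,\qquad \Delta_2(t)=\mu_1t+\mu_2|t|^{q-2}t .
\]
On $\Gamma$ we set $L:=\ell$ and $f:=0$. The argument $x$ is usually omitted, a subscript $y$ denotes the partial derivative in $y$, and pointwise relations hold $m$-almost everywhere.

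\section{Standing assumptions, linear equations, and first-order optimality conditions}\label{sec:OC}

\subsection{Standing assumptions}\label{sec:ass}

\begin{enumerate}[label=(A\arabic*)]
\item $\Omega\subset\R^N$, $N\ge2$, is a bounded domain of class $C^{1,1}$. Moreover $p>N/2$, $q>N-1$, $p,q\ge2$, and $\lambda_i,\mu_i>0$ for $i=1,2$.

\item $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)+a_0y$ and $\partial_{\nu_A}y=\sum_{i,j}a_{ij}D_iy\,\nu_j$, where $\nu$ is the outer unit normal. The matrix $(a_{ij})$ is symmetric, uniformly positive definite and Lipschitz on $\overline\Omega$. The function $a_0\in L^\infty(\Omega)$ is nonnegative and does not vanish a.e.

\item $L$ and $\ell$ are Carath\'eodory functions of class $C^1$ in $y$. For every $M>0$, the functions $L,L_y,\ell,\ell_y$ are Lipschitz in $y\in[-M,M]$, uniformly for a.e.\ $x$. At $y=0$, the functions $L,\ell$ are integrable and $L_y,\ell_y$ are essentially bounded.

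\item $f$ is a Carath\'eodory function of class $C^1$ in $y$, with $f(\cdot,0)=0$ and $f_y\ge0$. For every $M>0$, the functions $f,f_y$ are Lipschitz in $y\in[-M,M]$, uniformly for a.e.\ $x$.

\item $g_1$ and $g_2$ are of class $C^1$ in $y$. The functions $g_1,g_{1y}$ are Lipschitz on bounded subsets of $\Omega\times\R$, and $g_2,g_{2y}$ are Lipschitz on bounded subsets of $\Gamma\times\R$.

\item $\zeta_i\in C^1(\R)$, $\zeta_i'$ is locally Lipschitz, and $|\zeta_i'|\ge\rho_i>0$ for $i=1,2$. With $b_i(x,y):=\zeta_i^{-1}(-g_i(x,y))$, we have for a.e.\ $x$ and all $y\in\R$
\[
f_y+\frac{g_{1y}}{\zeta_1'(b_1)}\ge0\quad\text{in }\Omega,\qquad
\frac{g_{2y}}{\zeta_2'(b_2)}\ge0\quad\text{on }\Gamma .
\]
\end{enumerate}

\begin{remark}\label{rem:ass}
These are the standing assumptions of \cite{NTGH}, without the conditions $L,\ell\ge0$, $g_i(\cdot,0)=0$ and $\zeta_i(0)=0$, which we do not need. In \cite{NTGH}, $g_i$ is continuous and the Lipschitz bounds in (A5) are required for almost all points. They then hold at all points. For $g_i$ this follows by continuity. For $g_{iy}$, apply the same argument to the difference quotients of $g_i$ in $y$ and pass to the limit.
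\end{remark}

A \emph{local minimizer} is a feasible triple that minimizes $I$ among the feasible triples in some neighbourhood of it in $(H^1(\Omega)\cap C(\overline\Omega))\times L^p(\Omega)\times L^q(\Gamma)$.

Put $b=(b_1,b_2)$ and $\kappa=\sign\zeta'$. Then $\kappa$ equals $1$ or $-1$ in $\Omega$, and also, independently, on $\Gamma$. The constraints \eqref{P3}--\eqref{P4} become
\begin{equation}\label{constraint}
\kappa\,(b(y)-z)\ge0,
\end{equation}
with equality exactly where they are active. By (A5) and (A6), the functions $b_i$ and $b_{iy}=-g_{iy}/\zeta_i'(b_i)$ are Lipschitz on bounded sets, and the sign conditions in (A4) and (A6) read
\begin{equation}\label{sign}
f_y\ge0,\qquad f_y-b_y\ge0 .
\end{equation}

\subsection{Linear equations}

Let
\[
\fa(w,\eta)=\int_\Omega\Big(\sum_{i,j}a_{ij}D_iwD_j\eta+a_0w\eta\Big)dx .
\]
For $w\in W^{1,s}(\Omega)$ with $s>1$ and $h=(h_1,h_2)\in L^1(m)$, we write $\cA w=h$ if $\fa(w,\eta)=\int h\eta\,dm$ for all $\eta\in C^1(\overline\Omega)$. This is the weak form of $Aw=h_1$ in $\Omega$, $\partial_{\nu_A}w=h_2$ on $\Gamma$. In particular, \eqref{P2} reads $\cA y+f(y)=z$. Since $\fa$ is symmetric, $A$ is its own formal adjoint.

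Let $\tilde A$ and $\tilde\fa$ be obtained from $A$ and $\fa$ by replacing $a_0$ with $1$. We use two classical facts, valid under (A1)--(A2) for $N<r<\infty$.

\begin{enumerate}[label=(E\arabic*)]
\item The map $w\mapsto\tilde\fa(w,\cdot)$ is an isomorphism of $W^{1,r}(\Omega)$ onto $W^{1,r'}(\Omega)^*$; see \cite[Lem.~2.4]{CM02}.
\item If $h_1\in L^r(\Omega)$ and $h_2$ is the trace of a function in $W^{1,r}(\Omega)$, then the problem $\tilde Aw=h_1$ in $\Omega$, $\partial_{\nu_A}w=h_2$ on $\Gamma$ has a solution in $W^{2,r}(\Omega)$; see \cite[Thm.~2.4.2.7]{Gr85}.
\end{enumerate}

\begin{lemma}\label{lem:linear}
Let $c,h\in L^\infty(m)$ with $c\ge0$. Then the equation $\cA w+cw=h$ has a solution that belongs to $W^{1,r}(\Omega)$ for all $r<\infty$. It has no other solution in $W^{1,s}(\Omega)$ for any $s>1$.
\end{lemma}

\begin{proof}
Fix $r>N$. By the trace theorem, $L^\infty(m)$ embeds into $W^{1,r'}(\Omega)^*$. The embedding of $W^{1,r}(\Omega)$ into $C(\overline\Omega)$ is compact. Hence $\cA+c:W^{1,r}(\Omega)\to W^{1,r'}(\Omega)^*$ is a compact perturbation of the isomorphism in (E1). If $w$ is in its kernel, testing with $w$ gives $\nabla w=0$ and $a_0w^2=0$, so $w=0$. By the Fredholm alternative, $\cA+c$ is onto.

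Now let $w\in W^{1,s}(\Omega)$ satisfy $\cA w+cw=0$. Take $r>\max\{N,s'\}$ and $\eta\in W^{1,r}(\Omega)$ with $\cA\eta+c\eta=\sign w$. By density, each equation may be tested with the solution of the other, and so
\[
\int|w|\,dm=\fa(\eta,w)+\int c\,\eta w\,dm=0 .
\]
This proves uniqueness, and shows that the solution found above does not depend on $r$.
\end{proof}

\subsection{The adjoint state and a variational inequality}

From now on, $(\bar y,\bar u,\bar v)$ is a local minimizer of (P) and $\bar z=(\bar u,\bar v)$. Set
\[
d=\kappa\,(b(\bar y)-\bar z)\ge0,\qquad \chi=\mathbf 1_{\{d\le1\}},\qquad
\beta=b_y(\bar y),\qquad c=f_y(\bar y)-\chi\beta .
\]
The functions $\beta$, $c$ and $L_y(\bar y)$ are bounded because $\bar y$ is. By \eqref{sign}, $c\ge0$. Moreover $\chi\Delta(\bar z)$ is bounded, since $|\bar z|\le|b(\bar y)|+1$ where $\chi=1$. By Lemma~\ref{lem:linear}, the equation
\begin{equation}\label{robin}
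\cA\bar\phi+c\,\bar\phi=L_y(\bar y)+\chi\beta\,\Delta(\bar z)
\end{equation}
therefore defines a function $\bar\phi$ that lies in $W^{1,r}(\Omega)$ for all $r<\infty$.

\begin{lemma}\label{lem:VI}
For every $h\in L^\infty(m)$ with $\kappa h\le d$,
\begin{equation}\label{VI}
\int\big(\bar\phi+\Delta(\bar z)\big)\,h\,dm\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Note that $\Delta(\bar z)\in L^1(m)$. Replacing $h$ by $h-\varepsilon\kappa$ and letting $\varepsilon\downarrow0$ at the end, we may assume that $\kappa h\le d-\varepsilon$ for some $\varepsilon>0$. Let $w$ solve $\cA w+cw=h$, as in Lemma~\ref{lem:linear}. For $0<t<1$, put
\[
y_t=\bar y+tw,\qquad z_t=\bar z+t(h-cw)+f(y_t)-f(\bar y).
\]
Then $y_t\in H^1(\Omega)\cap C(\overline\Omega)$ and $\cA y_t+f(y_t)=z_t$. Since $\bar y$ and $w$ are bounded, Taylor's formula gives
\begin{align*}
z_t&=\bar z+t\,(h+\chi\beta w)+O(t^2),\\
\kappa\,(b(y_t)-z_t)&=d-t\kappa h+t\kappa(1-\chi)\beta w+O(t^2),
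\end{align*}
with remainders in $L^\infty(m)$. Where $d\le1$, the last expression is at least $(1-t)d+t\varepsilon-O(t^2)$. Where $d>1$, it is at least $1-O(t)$. Thus \eqref{constraint} holds for small $t$. So $(y_t,z_t)$ is feasible, and it converges to $(\bar y,\bar z)$ as $t\downarrow0$.

The difference quotients of the integrands of $I$ are bounded by a multiple of $1+|\bar u|^{p-1}$ in $\Omega$ and of $1+|\bar v|^{q-1}$ on $\Gamma$. Local minimality and dominated convergence yield
\[
0\le\lim_{t\downarrow0}\frac{I(y_t,z_t)-I(\bar y,\bar z)}{t}
=\int\big(L_y(\bar y)+\chi\beta\Delta(\bar z)\big)w\,dm+\int\Delta(\bar z)h\,dm .
\]
By \eqref{robin} and the equation for $w$, the first integral on the right equals $\fa(\bar\phi,w)+\int c\,\bar\phi w\,dm=\int\bar\phi h\,dm$.
\end{proof}

\subsection{Optimality conditions for (P)}

As $p,q\ge2$, the functions $\Delta_i$ are of class $C^1$, with $\Delta_1'\ge\lambda_1$ and $\Delta_2'\ge\mu_1$. Their inverses are thus increasing and Lipschitz on $\R$. Define
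\[
U(x,y,\phi)=\kappa\min\big\{\kappa\,b(x,y),\ \kappa\,\Delta^{-1}(-\phi)\big\},\qquad
\Psi(x,y,\phi)=-\frac{\phi+\Delta(U(x,y,\phi))}{\zeta'(U(x,y,\phi))}.
\]
By (A5) and (A6), the components $U_1,\Psi_1$ are Lipschitz on bounded subsets of $\Omega\times\R^2$, and $U_2,\Psi_2$ are Lipschitz on bounded subsets of $\Gamma\times\R^2$.

\begin{theorem}\label{thm:OC}
Assume {\rm(A1)--(A6)}, let $(\bar y,\bar u,\bar v)$ be a local minimizer of {\rm(P)}, and let $1<s<\infty$. Exactly one triple $(\phi,\psi_1,\psi_2)\in W^{1,s}(\Omega)\times L^1(\Omega)\times L^1(\Gamma)$ satisfies the following conditions, each of which is imposed both in $\Omega$ and on $\Gamma$:
\begin{enumerate}[label={\rm(\roman*)}]
\item the adjoint equation $\ \cA\phi+f_y(\bar y)\phi=L_y(\bar y)+g_y(\bar y)\psi$;
\item the stationarity condition $\ \Delta(\bar z)+\phi+\zeta'(\bar z)\psi=0$;
\item the complementarity condition $\ \psi\,\big(\zeta(\bar z)+g(\bar y)\big)=0$.
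\end{enumerate}
For this triple, $\phi$ is the solution $\bar\phi$ of \eqref{robin}, $\psi\ge0$, and
\begin{equation}\label{feedback}
\bar z=U(\cdot,\bar y,\bar\phi),\qquad \psi=\Psi(\cdot,\bar y,\bar\phi).
\end{equation}
In particular, $\bar z$ and $\psi$ are bounded.
\end{theorem}

\begin{proof}
We first observe that (ii) and (iii) imply
\begin{equation}\label{elim}
g_y(\bar y)\,\psi=\chi\beta\,\big(\phi+\Delta(\bar z)\big).
\end{equation}
Indeed, where $d>0$ we have $\psi=0$ by (iii), and then $\phi+\Delta(\bar z)=0$ by (ii). Where $d=0$ we have $\chi=1$ and $\beta=-g_y(\bar y)/\zeta'(\bar z)$, so \eqref{elim} follows from (ii).

Consequently, when (ii) and (iii) hold, condition (i) is equivalent to equation \eqref{robin} for $\phi$. By Lemma~\ref{lem:linear}, any triple satisfying (i)--(iii) has $\phi=\bar\phi$, and (ii) then determines $\psi$. This proves uniqueness.

For existence, take $\phi=\bar\phi$ and put $e=-\kappa\,(\bar\phi+\Delta(\bar z))\in L^1(m)$. Lemma~\ref{lem:VI} with $h=\kappa k$ states that $\int ek\,dm\le0$ for every bounded $k\le d$. The choice $k=-\mathbf 1_{\{e<0\}}$ gives $e\ge0$. The choice $k=\min\{d,1\}$ then gives $ed=0$. Hence $\psi:=e/|\zeta'(\bar z)|$ is nonnegative and integrable and satisfies (ii) and (iii). By the equivalence above, (i) holds too.

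Finally, let $\omega=\Delta^{-1}(-\bar\phi)$. Then $e=\kappa(\Delta(\omega)-\Delta(\bar z))$ has the same sign as $\kappa(\omega-\bar z)$. The relations $d\ge0$, $e\ge0$, $ed=0$ therefore say that $\kappa\bar z=\min\{\kappa b(\bar y),\kappa\omega\}$. This is the first formula in \eqref{feedback}, and (ii) gives the second. Both right-hand sides are bounded because $\bar y$ and $\bar\phi$ are.
\end{proof}

\section{Lipschitz continuity of minimizers and their multipliers}\label{sec:Lip}

We can now state the main result.

\begin{theorem}\label{thm:Lip}
Assume {\rm(A1)--(A6)}, and suppose that $\ell_y$ is Lipschitz on bounded subsets of $\Gamma\times\R$. Let $(\bar y,\bar u,\bar v)$ be a local minimizer of {\rm(P)}, with the multipliers $(\bar\phi,\psi_1,\psi_2)$ of Theorem~\ref{thm:OC}. Then $\bar y,\bar\phi\in W^{2,r}(\Omega)$ for all $r<\infty$. Moreover, after modification on null sets, $\bar y,\bar u,\bar\phi,\psi_1$ are Lipschitz continuous on $\overline\Omega$, and $\bar v,\psi_2$ are Lipschitz continuous on $\Gamma$.
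\end{theorem}

The boundary data of the state and adjoint equations are both handled by the following lemma.

\begin{lemma}\label{lem:W2r}
Let $N<r<\infty$ and $w,w_1,w_2\in W^{1,r}(\Omega)$, and let $G$ be Lipschitz on bounded subsets of $\Gamma\times\R^2$. If $\cA w=(h_1,h_2)$ with $h_1\in L^r(\Omega)$ and $h_2=G(\cdot,w_1,w_2)$, then $w\in W^{2,r}(\Omega)$.
\end{lemma}

\begin{proof}
Let $M$ bound $|w_1|$ and $|w_2|$, and let $K$ be a Lipschitz constant of $G$ on $S=\Gamma\times[-M,M]^2$. McShane's formula \cite{McS}
\[
\tilde G(\xi)=\inf_{\xi'\in S}\big(G(\xi')+K|\xi-\xi'|\big)
\]
extends $G|_S$ to a $K$-Lipschitz function on $\R^{N+2}$. The difference quotients of $\tilde G(\cdot,w_1,w_2)$ are at most $K$ times those of the map $x\mapsto(x,w_1(x),w_2(x))$ in size, so this function lies in $W^{1,r}(\Omega)$. It is continuous on $\overline\Omega$, so its trace is $h_2$.

By (E2), the Neumann problem for $\tilde A$ with data $h_1+(1-a_0)w$ and $h_2$ has a solution in $W^{2,r}(\Omega)$. Since $w$ is a weak solution of the same problem, the two coincide by Green's formula and (E1).
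\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lip}]
Fix $r\in(N,\infty)$. We know that $\bar\phi\in W^{1,r}(\Omega)$. By Theorem~\ref{thm:OC}, the right-hand sides of
\[
\cA\bar y=\bar z-f(\bar y),\qquad
\cA\bar\phi=L_y(\bar y)+g_y(\bar y)\psi-f_y(\bar y)\bar\phi
\]
are bounded. Hence $\bar y\in W^{1,r}(\Omega)$ as well, by Lemma~\ref{lem:linear} with $c=0$. In view of \eqref{feedback}, the boundary components of these right-hand sides are
\[
U_2(\cdot,\bar y,\bar\phi)\qquad\text{and}\qquad
\ell_y(\cdot,\bar y)+g_{2y}(\cdot,\bar y)\,\Psi_2(\cdot,\bar y,\bar\phi).
\]
Each has the form $G(\cdot,\bar y,\bar\phi)$ with $G$ Lipschitz on bounded sets. Lemma~\ref{lem:W2r} gives $\bar y,\bar\phi\in W^{2,r}(\Omega)\hookrightarrow C^{0,1}(\overline\Omega)$.

By \eqref{feedback} again, $\bar u,\psi_1$ in $\Omega$ and $\bar v,\psi_2$ on $\Gamma$ agree a.e.\ with compositions of Lipschitz maps. The first two extend to Lipschitz functions on $\overline\Omega$ by uniform continuity.
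\end{proof}

\begin{remark}
Theorem~\ref{thm:Lip} contains \cite[Thm.~3.1]{NTGH}. The hypotheses there imply ours by Remark~\ref{rem:ass}. They also require $L_y$ to be Lipschitz in $x$, which we have not used. The multipliers in \cite{NTGH} solve (i)--(iii) in $W^{1,s}(\Omega)\times L^{p'}(\Omega)\times L^{q'}(\Gamma)$ for a certain $s>1$, so by uniqueness they are the ones of Theorem~\ref{thm:OC}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CM02} E.~Casas and M.~Mateos, Second order optimality conditions for semilinear elliptic control problems with finitely many state constraints, \emph{SIAM J. Control Optim.} 40 (2002), 1431--1454.

\bibitem{GTS} N.~B.~Giang, N.~Q.~Tuan and N.~H.~Son, Regularity of Lagrange multipliers for mixed optimal control problem governed by semilinear elliptic equations, \emph{Positivity} (2020), doi:10.1007/s11117-020-00793-3.

\bibitem{Gr85} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

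\bibitem{Kh26} H.~Khanh, Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints, arXiv:2612.34185 (2026).

\bibitem{K21} B.~T.~Kien, N.~T.~T.~Huong, X.~Qin, C.-F.~Wen and J.-C.~Yao, Regularity of solutions to a distributed and boundary optimal control problem governed by semilinear elliptic equations, \emph{J. Math. Anal. Appl.} 495 (2021), 124694.

\bibitem{McS} E.~J.~McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{MT06} C.~Meyer and F.~Tr\"oltzsch, On an elliptic optimal control problem with pointwise mixed control-state constraints, in \emph{Recent Advances in Optimization}, Lecture Notes in Econom. and Math. Systems 563, Springer, 2006, 187--204.

\bibitem{NTGH} V.~H.~Nhu, N.~Q.~Tuan, N.~B.~Giang and N.~T.~T.~Huong, Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints, arXiv:2105.09857 (2021).

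\bibitem{RT06} A.~R\"osch and F.~Tr\"oltzsch, Existence of regular Lagrange multipliers for a nonlinear elliptic optimal control problem with pointwise control-state constraints, \emph{SIAM J. Control Optim.} 45 (2006), 548--564.

\bibitem{RT07} A.~R\"osch and F.~Tr\"oltzsch, On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints, \emph{SIAM J. Control Optim.} 46 (2007), 1098--1115.

\bibitem{T05} F.~Tr\"oltzsch, Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints, \emph{SIAM J. Optim.} 15 (2005), 616--634.

\end{thebibliography}

\end{document}
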